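# What the Second Bird Costs: The Exact Price of Privacy in Gradient Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client in distributed learning must compress its gradient and hide the samples behind it. Yan, Li, Wu and Song proposed to do both with one randomized quantizer, at a small sacrifice in communication. We determine how small the sacrifice can be, over all encoders of an $\ell_\infty$-clipped gradient in high dimension. Under squared error it can be zero. A differentially private quantizer attains Shannon's distortion–rate function for the gradient's own histogram whenever that distortion is at least the error of the uncompressed Gaussian mechanism. The reason is that every rate–distortion optimal test channel has small Fisher information. We give a single-letter formula for the whole trade-off, with a matching lower bound, and show that schemes built on Gaussian noise cannot reach Shannon's limit. Under worst-coordinate error the sacrifice is positive, and we find its order.

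**Index Terms:** Distributed Learning, Differential Privacy, Quantization, Rate–Distortion Theory

## I. Introduction

Distributed training asks each client to send a high-dimensional gradient over a limited link without revealing its samples. Quantization addresses the first requirement and random noise the second. Each of them distorts the gradient.

Yan et al. [1] argued that these two distortions are related, because a quantizer offers some privacy of its own. Their scheme clips each sample's gradient in the $\ell_\infty$ norm, rounds the batch average to a grid, and adds binomial noise. Its error is nevertheless the sum of a noise term and a rounding term, and the noise takes up extra bits. This leaves open how much privacy a quantizer can supply by itself.

We answer this question in the limit of high dimension. Let $\sigma$ be the noise level that the Gaussian mechanism needs for the required differential privacy (DP). Let $P$ be the histogram of the gradient's coordinates and $v_P$ its variance. Let $D_P(b)$ be Shannon's distortion–rate function, the least mean squared error at $b$ bits per coordinate *without* privacy. We construct a private $b$-bit quantizer whose error on every gradient is asymptotically at most

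$$\max\left\{D_P(b),\ \frac{\sigma^2v_P}{\sigma^2+v_P}\right\}.\tag{1}$$

The second term is the error of the uncompressed Gaussian mechanism after the best affine shrinkage. Whenever the first term is the larger one, privacy costs neither bits nor accuracy.

Three lower bounds accompany this construction. The first identifies the optimal error for every bit rate and privacy level. The second shows that even ideal compression of the Gaussian mechanism does not make privacy free. The third concerns the error in the worst coordinate: with $K$ levels per coordinate and $\sigma\le1/K$, privacy raises its optimal value by $\Theta(\sigma/\sqrt K+K\sigma^2)$.

## II. Related Work

Binomial noise was combined with quantization in cpSGD [2]. Trade-offs that are optimal in order are known for mean estimation under local DP [3] and central DP [4]. Exact optimality has been studied for unit vectors under local DP [5]. We seek the exact error under the sample-level privacy of [1].

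Another line of work fixes a private mechanism and then compresses or discretizes it [6]–[10]. In particular, the Poisson private representation [9] reproduces the Gaussian mechanism exactly at nearly its mutual information rate, with some loss of privacy against the decoder. Like [7] and [8], we use the likelihood encoder [11]. The difference is that we begin with the best *non-private* channel and prove that it is already private.

Mir [12] observed that an optimal test channel is an exponential mechanism. The resulting pure DP parameter diverges in our regime. The form of the optimal channel is classical [13], and the second-order condition we use is the stability condition of deterministic annealing [14]. To our knowledge, its consequence for Fisher information and privacy is new.

Fisher information has been used to analyze additive noise [15] and private scalar quantizers [16]. Gaussian noise is asymptotically optimal among additive mechanisms [17]. Our lower bound covers arbitrary encoders. It combines the idea of the score attack [18] with Stein's exchangeable pairs [19]. Our worst-coordinate upper bound uses the bounded noise of [20], together with the observation, used in [21], that a random shift keeps most coordinates away from cell boundaries.

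## III. Problem Formulation

We scale the clipping threshold to $1$ and write $\mathcal X=[-1,1]$. A client averages $L$ clipped gradients to obtain $x\in\mathcal X^d$. Put $\Delta=2/L$ and call $x,x'$ *adjacent* if $\|x-x'\|_\infty\le\Delta$. These are exactly the pairs that can arise by replacing one sample. Indeed, in each coordinate the other $L-1$ samples can confine the average to any chosen subinterval of length $\Delta$.

**Definition 1 (Private scheme).** For $b>0$, a *$b$-bit scheme* has a public seed independent of $x$, a randomized encoder that maps $x$ and the seed to one of at most $2^{bd}$ messages, and a decoder with output $\hat x$. The server's *view* is the seed together with the message. The scheme is *private* if, for all adjacent $x,x'$ and all events $E$,

$$\Pr\nolimits_x[\text{view}\in E]\le e^\epsilon\Pr\nolimits_{x'}[\text{view}\in E]+\delta .$$

Its error is $\mathcal E(x)=\mathbb E\|\hat x-x\|_2^2/d$.

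This error controls convergence. For a $\nu$-smooth objective $F$ and step size $\eta\le1/\nu$, any update direction $g$ satisfies

$$F(\theta-\eta g)\le F(\theta)-\tfrac\eta2\|\nabla F(\theta)\|^2+\tfrac\eta2\|g-\nabla F(\theta)\|^2 .$$

Summing over iterations gives a bound of the form in [1, Theorem 1], without requiring unbiasedness.

**Assumption 1 (High dimension).** The parameters $b$ and $\epsilon>0$ are fixed and $d\to\infty$. The quantity $\ell=\ln(1/\delta)$ tends to infinity with $\ell=d^{o(1)}$, and

$$\Delta\sqrt{2d\ell}/\epsilon\ \longrightarrow\ \sigma\in(0,\infty).$$

Thus $\sigma$ is the usual Gaussian noise level, and $\delta$ may be smaller than every inverse polynomial in $d$.

Let $\mathcal P$ be the compact space of distributions on $\mathcal X$ with the Wasserstein-1 distance $\mathsf d$. Let $P_x\in\mathcal P$ be the empirical distribution of the coordinates of $x$. We write $Pf=\int f\,dP$, measure information in nats, and set

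$$D_P(b)=\min\{\mathbb E(X-Y)^2:\ X\sim P,\ I(X;Y)\le b\ln2\}.$$

**Definition 2 (Achievable profile).** A continuous function $G:\mathcal P\to\mathbb R$ is *achievable* if, for every $\zeta>0$ and all large $d$, some private $b$-bit scheme has $\mathcal E(x)\le G(P_x)+\zeta$ for every $x\in\mathcal X^d$.

Constant profiles describe the minimax error. Even without privacy, Shannon's converse forces $G(P)\ge D_P(b)$ for every $P$.

## IV. Test-Channel Quantization

A scalar channel $W(dy|x)=w(y|x)Q(dy)$, with $Q\in\mathcal P$, is *regular* if $\ln w$ and its first two derivatives in $x$ are bounded. Its rate, Fisher information and error at $x$ are

$$r_W(x)=\int w\ln w\,dQ,\qquad J_W(x)=\int w\,(\partial_x\ln w)^2dQ,\qquad e_W(x)=\int (y-x)^2w\,dQ .$$

All three are continuous in $x$. We will show that the optimal error is

$$\mathcal D_P(b,\sigma)=\inf\left\{Pe_W:\ W\text{ regular},\ I(P,W)\le b\ln2,\ PJ_W\le\sigma^{-2}\right\}.\tag{2}$$

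### A. TQ scheme

Test-channel quantization (TQ) uses a finite list of histograms $P_i$, radii $\rho_i$ and regular channels $W_i=w_iQ_i$. It also has a block length $k$ and a codebook size $N$. None of these depends on $d$.

**Step 1: Channel Selection.** The client draws an index $i$ with probability proportional to $\exp(-d^{1/4}\mathsf d(P_x,P_i)/\rho_i)$ and sends it. This is an exponential mechanism [22].

**Step 2: Public Codebooks.** A public uniformly random permutation splits the coordinates into $\lfloor d/k\rfloor$ blocks of length $k$. Leftover coordinates are decoded as $0$. For each block and each $i$, the seed contains $N$ independent codewords drawn from $Q_i^{\otimes k}$.

**Step 3: Likelihood Sampling.** For a block with values $z\in\mathcal X^k$, the client picks a codeword $y$ with probability proportional to $\prod_jw_i(y_j|z_j)$. It sends the codeword's index, and the server outputs $y$.

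### B. Inherent privacy of optimal quantization

The following result shows that the last constraint in (2) often holds automatically.

**Proposition 1 (Fisher information of an optimal channel).** *Let $P\in\mathcal P$ and $0<D<v_P$. Every channel with outputs in $\mathcal X$ that minimizes $I(X;Y)$ subject to $\mathbb E(X-Y)^2\le D$ agrees $P$-almost everywhere with a regular channel $W$ satisfying*

$$PJ_W\le\frac1D-\frac1{v_P}.$$

The proof is in Appendix A. The right side is exactly the Fisher information of the Gaussian mechanism whose error after affine shrinkage is $D$.

**Remark 1.** Proposition 1 controls only the average of $J_W$. This suffices because $\ell_\infty$ clipping limits the movement of every coordinate separately. Under $\ell_2$ clipping, one sample could concentrate its influence on the coordinates where $J_W$ is largest.

**Lemma 1 (Guarantee of TQ).** *Let $G$ be continuous with $G(P)\ge\mathcal D_P(b,\sigma)$ for all $P$, and let $\zeta>0$. The parameters of TQ can be chosen so that the following hold for all large $d$.*

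- ***Communication:*** *TQ is a $b$-bit scheme.*
- ***Privacy:*** *TQ is private. Moreover, for $2\le\alpha\le d^{1/10}$, the order-$\alpha$ Rényi divergence between views of adjacent inputs is at most the Gaussian value $\alpha d\Delta^2/(2\sigma^2)$.*
- ***Accuracy:*** *$\mathcal E(x)\le G(P_x)+\zeta$ for all $x$.*

*A private $b$-bit scheme with this accuracy also exists without a public seed.*

The proof is in Appendix B.

### C. Limits of arbitrary schemes

Both constraints in (2) are necessary, however the encoder couples the coordinates.

**Lemma 2 (Necessary conditions).** *Let $p$ be a probability density that is smooth and positive on an open set $O\subseteq(-1,1)$ and zero elsewhere. Let $\mathcal Y\subset\mathcal X$ be finite. Apply a sequence of private $b$-bit schemes with outputs $Y\in\mathcal Y^d$ to $X\sim p^{\otimes d}$. Let $\mu(dx,y)=p(x)V(y|x)\,dx$ be a weak limit point of the law of $(X_j,Y_j)$, where $j$ is uniform. Then:*

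1. *$I(p,V)\le b\ln2$.*
2. *Each $V(y|\cdot)$ has a locally absolutely continuous version on $O$, and $\partial_xV=gV$ for a function $g$ with $\mathbb E_\mu g^2\le\sigma^{-2}$.*

The proof is in Appendix C.

### D. Performance Analysis

**Theorem 1 (Exact trade-off).** *A continuous profile $G$ is achievable if and only if $G(P)\ge\mathcal D_P(b,\sigma)$ for every $P\in\mathcal P$. In particular, the least achievable constant is $\mathcal D^*(b,\sigma)=\sup_P\mathcal D_P(b,\sigma)$.*

**Theorem 2 (Privacy at no cost).** *The profile (1) is achievable. If $P$ has a $C^1$ density $p$ vanishing at $\pm1$, and $J(P)=\int p'^2/p$, then*

$$\max\left\{D_P(b),\frac1{\sigma^{-2}+J(P)}\right\}\le\mathcal D_P(b,\sigma)\le\max\left\{D_P(b),\frac1{\sigma^{-2}+1/v_P}\right\}.\tag{3}$$

*With $D^*(b)=\max_PD_P(b)$, the non-private minimax error,*

$$\max\left\{D^*(b),\frac{\sigma^2}{1+\pi^2\sigma^2}\right\}\le\mathcal D^*(b,\sigma)\le\max\left\{D^*(b),\frac{\sigma^2}{1+\sigma^2}\right\}.\tag{4}$$

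Both theorems are proved in Appendix D. The two sides of (3) differ by a factor of at most $v_PJ(P)$, which approaches $1$ for narrow, smoothly truncated Gaussian histograms.

- *Fix the privacy level.* As $b$ grows, the minimax error follows the non-private curve exactly until it reaches $\sigma^2/(1+\sigma^2)$. Further bits can improve it by a factor of at most $1+9\sigma^2$.
- *Fix the bit budget.* The Shannon lower bound for the uniform distribution gives $D^*(b)\ge\frac2{\pi e}4^{-b}$. Hence privacy leaves the minimax error unchanged for every $\sigma\le0.48\cdot2^{-b}$.

## V. Comparisons

**Schemes built on Gaussian noise.** If a client adds Gaussian noise and then compresses optimally, the estimation and compression errors add [23]. For a Gaussian source at which the two terms of (1) are equal, their sum is $2-4^{-b}$ times (1). Exact simulation of the noise, as in [9], improves on this, but a gap remains.

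**Proposition 2.** *Let $P\in\mathcal P$ have no atoms, and let $b,\sigma_0>0$. There is $c>0$, independent of $d$, with the following property. If the output of a $b$-bit scheme is distributed as a fixed randomized function of $x+\mathcal N(0,\sigma_0^2I)$, then its expected error on $X\sim P^{\otimes d}$ is at least $D_P(b)+c$.*

The proof is in Appendix E. The proposition allows any denoising of the Gaussian output. On the same inputs, TQ approaches $D_P(b)$ whenever $\sigma^2\le D_P(b)$.

**Worst-coordinate error.** The scheme of [1] also has bounded error in every coordinate. Let $\alpha^*(K,\sigma)$ be the infimum of those $\alpha$ for which, for all large $d$, some private $\log_2K$-bit scheme always satisfies $\|\hat x-x\|_\infty\le\alpha$. Without privacy, the uniform grid attains the optimal value $1/K$.

**Theorem 3 (Cost of privacy for peak error).** *There is an absolute constant $A_0$ such that, for $\epsilon\le1$, every integer $K\ge2$ and $0<\sigma\le1/K$,*

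$$\max\left\{\frac{\sigma}{30\sqrt K},\frac{K\sigma^2}{225}\right\}\ \le\ \alpha^*(K,\sigma)-\frac1K\ \le\ A_0\max\left\{\frac\sigma{\sqrt K},K\sigma^2\right\}.$$

The proof is in Appendix F. Bounded noise calibrated without regard to the quantizer [20] adds error of order $\sigma$. Theorem 3 gives the exact order of the saving that quantization allows. The penalty is smallest at $K\asymp\sigma^{-2/3}$, where it is of order $\sigma^{4/3}$.

## VI. Conclusion

Under squared error, the thesis of [1] holds in a strong form: an optimal test channel already supplies the privacy of a Gaussian mechanism with the same error. Formula (2) gives the whole trade-off. Under worst-coordinate error, quantization supplies only part of the privacy.

These results are asymptotic, and the constants in TQ are too large for direct use. TQ is generally biased. The lower bounds concern encoders of the clipped batch average, as in [1], and privacy before any amplification by subsampling.

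## Appendix

### A. Proof of Proposition 1

Write $v=v_P$, and let $\mathsf R(D)$ be the least mutual information at error at most $D$. Projecting $Y$ onto $\mathcal X$ increases neither information nor error. The minimum is therefore attained, by weak compactness and lower semicontinuity.

The function $\mathsf R$ is finite and convex on $(0,\infty)$, positive on $(0,v)$, and zero at $v$. Hence it is strictly decreasing on $(0,v]$, and an optimal channel $W^*$ has error exactly $D$. Take a supporting line at $D$, with slope $-1/(2\tau)$ for some $\tau>0$. Then $W^*$ minimizes

$$\mathcal L(W)=I(X;Y)+\mathbb E(X-Y)^2/(2\tau)$$

over all channels with real outputs.

**Step 1: Form of the channel.** For a compactly supported distribution $Q'$ on $\mathbb R$, put

$$Z_{Q'}(x)=\int e^{-(x-y)^2/2\tau}Q'(dy),\qquad W_{Q'}(dy|x)=\frac{e^{-(x-y)^2/2\tau}}{Z_{Q'}(x)}Q'(dy).\tag{5}$$

Since $I(P,W_{Q'})\le\mathbb E\,\mathrm{KL}(W_{Q'}(\cdot|X)\|Q')$, we have $\mathcal L(W_{Q'})\le-\mathbb E\ln Z_{Q'}(X)$. If $Q$ is the output law of $W^*$, then

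$$\mathcal L(W^*)=-\mathbb E\ln Z_Q(X)+\mathbb E\,\mathrm{KL}\big(W^*(\cdot|X)\,\|\,W_Q(\cdot|X)\big).$$

Taking $Q'=Q$ shows that $W^*=W_Q$ almost everywhere. This channel is regular. Taking general $Q'$ shows that $Q$ maximizes $\mathbb E\ln Z_{Q'}(X)$.

**Step 2: Optimality conditions.** Differentiate along $Q'=(1-t)Q+t\delta_y$ at $t=0$. This gives

$$h(y):=\mathbb E\big[e^{-(X-y)^2/2\tau}/Z_Q(X)\big]\le1\qquad\text{for all }y\in\mathbb R.$$

As $\int h\,dQ=1$, almost every output $y$ is a global maximum of $h$, with $h(y)=1$. At such a point,

$$0=h'(y)=\frac{\mathbb E[X-y\mid Y=y]}\tau,\qquad 0\ge h''(y)=\frac{\mathbb E[(X-y)^2\mid Y=y]}{\tau^2}-\frac1\tau .$$

Thus $\mathbb E[X|Y]=Y$ and $D\le\tau$.

**Step 3: Fisher information.** The score of $W_Q$ is $(y-\mathbb E[Y|X=x])/\tau$, so $PJ_{W_Q}=\mathbb E\operatorname{Var}(Y|X)/\tau^2$. From $\mathbb E[X|Y]=Y$ we get $\operatorname{Var}Y=\operatorname{Cov}(X,Y)=v-D$. Comparing with the best affine predictor of $Y$ from $X$ gives

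$$\mathbb E\operatorname{Var}(Y|X)\le(v-D)-\frac{(v-D)^2}v=\frac{D(v-D)}v .$$

Dividing by $\tau^2\ge D^2$ completes the proof. ∎

### B. Proof of Lemma 1

**Step 1: Parameters.** Put $R=b\ln2$. For each $P$, take a nearly optimal channel in (2), and use its output law as the reference measure $Q$. The channel remains regular, and $Pr_W=I(P,W)$.

Replacing $w$ by $(1-t)w+t$ multiplies $r_W$ and $J_W$ by at most $1-t$, and adds at most $4t$ to $e_W$. We may therefore assume

$$Pr_W<R,\qquad PJ_W<\sigma^{-2},\qquad Pe_W<G(P)+\zeta/2.$$

These inequalities persist near $P$. By compactness there are finitely many balls, with centers $P_i$ and radii $\rho_i$, that cover $\mathcal P$, together with channels $W_i$ and a number $\gamma>0$, such that $\mathsf d(P,P_i)\le2\rho_i$ implies

$$Pr_{W_i}\le R-4\gamma,\qquad PJ_{W_i}\le\sigma^{-2}-4\gamma,\qquad Pe_{W_i}\le G(P)+\zeta/2.\tag{6}$$

Set $N=\lfloor e^{k(R-\gamma)}\rfloor$. The number of messages is $O(e^{d(R-\gamma)})$, which proves the communication claim.

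Below, $c>0$ and $B$ depend only on the channel list and $\gamma$. We first choose $k$ large and then let $d\to\infty$. All estimates are uniform in the inputs.

**Step 2: Good blocks.** Call $i$ *good* if $\mathsf d(P_x,P_i)\le2\rho_i$. Some index has $\mathsf d(P_x,P_i)\le\rho_i$, so the selected index is good except with probability $O(e^{-d^{1/4}})$.

Fix a good $i$ and drop it from the notation. Call a block $z$ *good* if $\sum_jr_W(z_j)\le k(R-3\gamma)$. By Hoeffding's inequality for sampling without replacement, each block is bad with probability at most $e^{-ck}$.

A transposition changes the number of bad blocks by at most $2$. Such a function of a random permutation exceeds its mean by $t$ with probability $e^{-\Omega(t^2/d)}$ [24]. Hence, except with probability $e^{-\Omega(d)}$, at most a fraction $2e^{-ck}$ of the blocks are bad. We then call the permutation *good*.

**Step 3: Accuracy.** For a good block put $f(y)=\prod_jw(y_j|z_j)$. Averaged over the codebook, the selected codeword has density

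$$\mathbb E\,\frac{Nf(y)}{f(y)+\sum_{m=2}^Nf(Y^m)}\ \ge\ \frac{f(y)}{1+f(y)/N}$$

with respect to $Q^{\otimes k}$, by Jensen's inequality. Its total variation distance from the product channel $W^{\otimes k}(\cdot|z)$ is thus at most the mean of $\min\{1,f/N\}$ under that channel.

Under that channel, $\ln f$ is a sum of $k$ bounded independent terms with mean at most $k(R-3\gamma)$. It exceeds $k(R-2\gamma)$ with exponentially small probability. After decreasing $c$, the total variation distance is therefore $O(e^{-ck})$. Squared errors are at most $4$, so (6) gives

$$\mathcal E(x)\le G(P_x)+\zeta/2+O(e^{-ck})+o(1).$$

**Step 4: Privacy.** Fix adjacent $x,x'$. Let $\Lambda$ be the log-likelihood ratio of the view, sampled under $x$, and let $1\le\lambda\le d^{1/10}$. Since $\mathsf d(P_x,P_{x'})\le\Delta$, channel selection contributes $O(d^{1/4}\Delta)=O(d^{-1/4})$ to $\Lambda$.

For a block with inputs $z,z'$ and selected codeword $y$, put

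$$T=\sum_j\ln\frac{w(y_j|z_j)}{w(y_j|z'_j)},\qquad |T|\le Bk\Delta .$$

Let $\psi(t)=\ln\mathbb E[e^{tT}\mid\text{codebook}]$. The block contributes $\Lambda_0=T+\psi(-1)$ to $\Lambda$. By Taylor's theorem,

$$\ln\mathbb E[e^{\lambda\Lambda_0}\mid\text{codebook}]=\psi(\lambda)+\lambda\psi(-1)=\frac{\lambda(\lambda+1)}2\operatorname{Var}(T\mid\text{codebook})+O((\lambda k\Delta)^3).$$

Exponentiate and average over the codebook. Since $\lambda k\Delta\to0$, the law of total variance gives

$$\ln\mathbb Ee^{\lambda\Lambda_0}\le\frac{\lambda(\lambda+1)}2\operatorname{Var}T+O((\lambda k\Delta)^3).$$

Every block has $\operatorname{Var}T\le B^2k^2\Delta^2$. For a good block, Step 3 lets us compare with the product channel:

$$\operatorname{Var}T\le\Delta^2\Big[\sum_jJ_W(z_j)+O(k\Delta)+O(k^2e^{-ck})\Big].$$

Given the index and the permutation, the blocks are independent. If both are good, their variances sum to at most

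$$d\Delta^2\big[P_xJ_W+O(ke^{-ck})+o(1)\big]\le d\Delta^2(\sigma^{-2}-3\gamma).$$

The other cases contribute at most $\exp(-d^{1/4}+O(d^{1/5}))$ to $\mathbb Ee^{\lambda\Lambda}$. This contribution, the selection term and the summed cubic terms are all $o(\lambda^2d\Delta^2)$, because $d\Delta^2=\Theta(1/\ell)=d^{-o(1)}$. Hence

$$\ln\mathbb Ee^{\lambda\Lambda}\le\frac{\lambda(\lambda+1)}2\,d\Delta^2(\sigma^{-2}-\gamma).$$

This is the Rényi bound at order $\lambda+1$. For $\lambda=2\ell/\epsilon$, the right side equals $(1-\gamma\sigma^2+o(1))\ell$. Markov's inequality gives $\Pr[\Lambda>\epsilon]\le\delta/2$ for large $d$. Thus TQ is $(\epsilon,\delta/2)$-DP.

**Step 5: Removing the seed.** We use Newman's argument [25]. First round each coordinate down to the grid $-1+\Delta\mathbb Z$. This preserves adjacency, changes the error bound by $o(1)$, and leaves $(L+1)^d$ inputs.

For a fixed adjacent pair, the least valid $\delta$ at level $\epsilon$ is the average over seeds of its conditional value, which lies in $[0,1]$. The error at a fixed input is likewise the average of a bounded quantity.

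Sample $O(d\ln(L+1)/\delta^2)$ seeds. By Hoeffding's inequality and a union bound, some such list changes all these averages by at most $\delta/2$. The client picks a seed uniformly from this fixed list and sends its index. This takes $O(\ell+\ln d)=o(d)$ bits, which fit in the slack from Step 1. ∎

### C. Proof of Lemma 2

**Step 1: Rate.** The seed is independent of $X$, and the coordinates of $X$ are independent. Therefore

$$bd\ln2\ge I(X;Y)\ge\sum_jI(X_j;Y_j).$$

Convexity of mutual information in the channel and lower semicontinuity give the first claim.

**Step 2: An exchangeable pair.** Form $X'$ from $X$ by one independent Metropolis step in each coordinate. That is, propose $X_j\pm\Delta$ with equal probabilities, and accept with probability $\min\{1,p(X_j\pm\Delta)/p(X_j)\}$. The pair $(X,X')$ is adjacent and exchangeable. Apply privacy to each pair and then exchange its members. For every test $t$ with values in $[0,1]$, this gives

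$$\mathbb E\,t(X,X',Y)\le e^\epsilon\,\mathbb E\,t(X',X,Y)+\delta,\tag{7}$$

where $Y$ is the output on $X$ on both sides.

Fix $\phi$ with $\phi(\cdot,y)\in C_c^\infty(O)$ for each $y\in\mathcal Y$. Put $\mathcal A\phi=\partial_x\phi+\phi\,p'/p$, and define

$$a=\frac\sigma d\sum_j\mathcal A\phi(x_j,y_j),\qquad q=\frac1d\sum_j\phi(x_j,y_j)^2,\qquad\Psi=\sum_j\int_{x_j}^{x'_j}\phi(z,y_j)\,dz .$$

Both $a$ and $q$ are bounded, and they change by $O(\Delta)$ when $x$ is replaced by $x'$. Exchanging $x$ and $x'$ negates $\Psi$.

Near the support of $\phi$, the probabilities of the steps $+\Delta$ and $-\Delta$ have sum $1-O(\Delta)$ and difference $\Delta p'/(2p)+O(\Delta^2)$. Given $(X,Y)$, the terms of $\Psi$ are therefore independent and $O(\Delta)$. Their means are $\frac{\Delta^2}2\mathcal A\phi+O(\Delta^3)$ and their second moments are $\Delta^2\phi^2+O(\Delta^3)$.

Set $\lambda=\sqrt{2\ell/(d\Delta^2)}$. Then $\lambda\to\infty$ and $d(\lambda\Delta)^3\to0$. For every fixed real $s$, uniformly in $(X,Y)$,

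$$\ln\mathbb E[e^{s\lambda\Psi}\mid X,Y]=s\epsilon a/2+s^2\ell q+o(1).\tag{8}$$

**Step 3: The test.** Fix $0<\zeta<1/2$. Define

$$U(x,y)=\ell\Big[2q+\zeta+\frac2\zeta(1+2\zeta-a)_+\Big],\qquad t=\min\{1,e^{\lambda\Psi-U}\},\qquad H=e^{\epsilon a/2+\ell q-U}.$$

Choose $\theta>0$ with $\theta\sup\phi^2<\zeta$, and write $z=e^{\lambda\Psi-U}$. By (8),

$$\mathbb E[z\mid X,Y]=(1+o(1))H,\qquad\mathbb E[z^{1+\theta}\mid X,Y]\le He^{O(1)+\theta\ell(\theta q-\zeta)}=o(H).$$

Since $\min\{1,z\}\ge z-z^{1+\theta}$, the conditional mean of $t(X,X',Y)$ is at least $(1-o(1))H$.

Also $U(X',Y)=U(X,Y)+o(1)$, because $\ell\Delta\to0$. By (8) with $s=-1$, the conditional mean of $t(X',X,Y)$ is at most $(1+o(1))He^{-\epsilon a}$. So (7) yields

$$\mathbb E\big[H\big(1-e^{\epsilon(1-a)}-o(1)\big)\big]\le\delta .$$

Where $a<1+\zeta$, we have $H=O(\delta^2)$ and the bracket is bounded. Where $a\ge1+\zeta$, the bracket exceeds a positive constant. Finally, $H\ge\delta^{1-\zeta}$ when $a\ge1+2\zeta$ and $q\le1-2\zeta$. Therefore

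$$\Pr[a\ge1+2\zeta,\ q\le1-2\zeta]=O(\delta^\zeta)\to0.\tag{9}$$

**Step 4: Passing to the limit.** Apply (9) to $\phi/s$ for all rational $s>0$ and rational $\zeta\in(0,1/2)$. Every weak limit of the law of $(a,q)$ then gives zero mass to each open set $\{a>s>\sqrt q\}$. So it satisfies $a\le\sqrt q$ almost surely. Taking expectations, and doing the same for $-\phi$, gives

$$\sigma\,|\mathbb E_\mu\mathcal A\phi|\le(\mathbb E_\mu\phi^2)^{1/2}.$$

By the Riesz representation theorem, there is $g$ with $\mathbb E_\mu g^2\le\sigma^{-2}$ and $\mathbb E_\mu\mathcal A\phi=-\mathbb E_\mu[g\phi]$ for all $\phi$. For each $y$, this reads

$$\int\partial_x(p\phi)\,V\,dx=-\int p\phi\,gV\,dx .$$

The products $p\phi$ range over all of $C_c^\infty(O)$. Hence the weak derivative of $V(y|\cdot)$ is the locally integrable function $gV$. ∎

### D. Proofs of Theorems 1 and 2

*Theorem 1.* Lemma 1 gives sufficiency. For necessity, let $G$ be achievable, and fix $P\in\mathcal P$ and a small $\gamma>0$. Take schemes with slack $\gamma$, project their outputs onto the cube, and round to a finite grid of mesh $\gamma$. Their error is at most $G(P_x)+O(\gamma)$.

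Let $\xi$ have a smooth density supported in $[-\gamma/2,\gamma/2]$. Define a kernel $\kappa(z|x)$ that outputs $(1-\gamma)x+\xi$ with probability $1-\gamma$, and a uniform point of $(-1,1)$ otherwise. It moves its input by $O(\gamma)$ in expectation. The density $p(z)=\int\kappa(z|x)P(dx)$ is smooth and positive on $(-1,1)$.

Apply Lemma 2 to $p$. The empirical distribution of $X\sim p^{\otimes d}$ converges to $p$, so the limiting channel $V$ has error at most $G(p)+O(\gamma)$. Put

$$W(y|x)=\int V(y|z)\kappa(z|x)\,dz .$$

After unused outputs are discarded, $W$ is smooth and bounded below, hence regular. Data processing gives $I(P,W)\le b\ln2$.

Differentiating gives $|\partial_xW(y|x)|\le\int|g|V\kappa\,dz$. By Cauchy–Schwarz, $J_W(x)\le\sum_y\int g^2V\kappa\,dz$, so $PJ_W\le\mathbb E_\mu g^2\le\sigma^{-2}$. Consequently

$$\mathcal D_P(b,\sigma)\le Pe_W\le G(p)+O(\gamma).$$

Letting $\gamma\to0$ and using the continuity of $G$ finishes the proof. ∎

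*Theorem 2.* Composing a channel with an optimal coupling of two sources shows that $P\mapsto D_P(b)$ is $4$-Lipschitz in $\mathsf d$. Hence (1) is continuous.

Let $D$ be its value at $P$. If $D\ge v_P$, the constant channel at the mean of $P$ shows that $\mathcal D_P(b,\sigma)\le D$. Otherwise $0<D<v_P$, $\mathsf R(D)\le b\ln2$ and $1/D-1/v_P\le\sigma^{-2}$. Proposition 1 then gives the same conclusion. This proves achievability and both upper bounds, since $v_P\le1$.

The bound $\mathcal D_P(b,\sigma)\ge D_P(b)$ is immediate from (2). For a regular channel and a $C^1$ prior density vanishing at the endpoints, the van Trees inequality [26] states that $Pe_W\ge1/(PJ_W+J(P))$. This proves (3). The density $\cos^2(\pi x/2)$ has $J(P)=\pi^2$, which gives (4). ∎

### E. Proof of Proposition 2

Put $D=D_P(b)$. Since $P$ has no atoms and $b>0$, we have $0<D<v_P$. Continuity of $\mathsf R$ gives $\mathsf R(D)=b\ln2$.

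Suppose a sequence of schemes of the stated kind has error tending to $D$. Project their outputs onto the cube. As in Step 1 of Appendix C, the coordinate-averaged joint laws have a weak limit with information at most $b\ln2$ and error $D$. By Appendix A, this limit has the form (5). Its output law $Q$ has variance $v_P-D>0$.

The entire function $e^{x^2/2\tau}Z_Q(x)$ has exponential type. It is strictly log-convex on $\mathbb R$, so it is not of the form $e^{c_0+c_1x}$. By Hadamard's factorization theorem, it has a complex zero $x_0$. Put $f(y)=e^{(x_0-y)^2/2\tau}$.

In each scheme, the average over $j$ of $\mathbb E[f(Y_j)\mid X_j=x]$ is the convolution of $\mathcal N(0,\sigma_0^2)$ with a function bounded by $\max_{\mathcal X}|f|$. It extends to an entire function bounded by $\max_{\mathcal X}|f|\cdot e^{(\operatorname{Im}x)^2/2\sigma_0^2}$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $F$. Weak convergence then gives

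$$F(x)Z_Q(x)=\int f(y)e^{-(x-y)^2/2\tau}Q(dy)$$

for $P$-almost every $x$. Both sides are entire and $P$ has no atoms, so the identity holds on $\mathbb C$. At $x=x_0$ it reads $0=1$, a contradiction. ∎

### F. Proof of Theorem 3

**Step 1: Upper bound.** We use [20, Theorem 1.1]. For $\epsilon\le1$ and $e^{-k/(\log^2k\,\log^4\log k)}\le\delta\le1/2$, it gives i.i.d. noise that makes $k$ queries of sensitivity $\Delta$ jointly $(\epsilon,\delta)$-DP. The noise is bounded by $A\Delta\sqrt{k\ln(1/\delta)}/\epsilon$, where $A$ is an absolute constant. Set

$$w=\max\{2A\sigma/\sqrt K,\ 4A^2K\sigma^2\},\qquad u=\min\{Kw,1/K\},\qquad k=\lceil5wd/u\rceil .$$

Let $\xi_1,\dots,\xi_d$ be independent draws of this noise for $k$ queries and parameters $(\epsilon,\delta/2)$. Since $wu\ge4A^2\sigma^2$, for large $d$ we have $|\xi_j|\le2A\sigma\sqrt{w/u}\le w$.

Draw independent public shifts $U_j$ uniformly from $[0,u]$. Divide $[-1-w,1+w+u]$ into $K$ equal cells. The client sends the cell containing $x_j+\xi_j+U_j$, and the server outputs its midpoint minus $U_j$. The error is at most

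$$\frac{2+2w+u}{2K}+w\le\frac1K+2w .$$

Fix adjacent $x,x'$, with $d$ large enough that $\Delta\le w$. Call $j$ *active* if $x_j+U_j$ is within $2w$ of a cell boundary. Cells are longer than $u$, so this has probability at most $4w/u$. Except with probability $e^{-\Omega(d)}\le\delta/2$, at most $k$ coordinates are active.

Given the shifts, inactive coordinates produce the same deterministic message under both inputs. The active messages are a post-processing of the noisy answers. Hence the scheme is $(\epsilon,\delta)$-DP.

**Step 2: Two priors.** For the lower bound, take any $\alpha=1/K+\kappa$ with $\kappa>0$ and $\alpha>\alpha^*(K,\sigma)$. After projection and fine rounding, there are schemes with peak error at most $\alpha$ and outputs in a fixed finite subset of $\mathcal X$.

Put $h=2/K-3\kappa$ and $t=5\kappa$, so that $2\alpha=h+t$. We use the uniform density on one of two open sets $O$.

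- **(a)** If $\kappa\le1/(3K)$, take $O=(-1,1)$, $u=h$ and $n=2/h$.
- **(b)** If $\kappa\le1/(4K^2)$, take $u=3K\kappa$, $n=K+1$ and $O=\bigcup_{i=0}^K(-1+ih,\,-1+ih+u)$. Here $t<u$, and the gaps have length $h-u>t$.

In both cases the density is $1/(nu)$ on $O$, and every interval of length $h$ has mass at most $1/n$. Lemma 2 gives a channel $V$ such that $V(y|\cdot)$ vanishes outside the window $[y-\alpha,y+\alpha]$.

Suppose an endpoint of this window lies in $O$. This always holds in (a), since $\alpha<1$. Choose such an endpoint, and let $B_y$ be the part of $O$ in the window within distance $t$ of it. Then $B_y$ is an interval, and $V(y|\cdot)$ vanishes at one of its ends by continuity.

If neither endpoint lies in $O$, put $B_y=\emptyset$. The window then meets $O$ only in whole components. It contains at most one, since $2\alpha<h+u$. In every case, the window minus $B_y$ has mass at most $1/n$.

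**Step 3: An information bound.** On a nonempty $B_y$, Cauchy–Schwarz gives

$$\sup_{B_y}V\le\int_{B_y}|g|V\le\Big(\int_{B_y}g^2V\Big)^{1/2}\Big(\int_{B_y}V\Big)^{1/2}.$$

Since $B_y$ has length at most $t$, it follows that $\int_{B_y}V\le t^2\int_{B_y}g^2V$. Multiplying by the constant density and summing over $y$ gives $\Pr_\mu[X\in B_Y]\le t^2/\sigma^2$.

For $\beta>0$, let $f(x,y)$ equal $\beta$ on $B_y$, $1$ on the rest of the window, and $0$ outside. The variational formula for relative entropy, together with $\ln\beta\ge-1/\beta$, gives

$$\ln K\ge I(p,V)\ge\mathbb E_\mu\ln\frac{f(X,Y)}{\int f(x,Y)p(x)\,dx}\ge\ln n-\frac{t^2}{\beta\sigma^2}-\frac{\beta t}u .$$

Choosing $\beta=\sqrt{tu}/\sigma$ yields

$$\ln\frac nK\le\frac2\sigma\sqrt{\frac{t^3}u}.\tag{10}$$

**Step 4: The two regimes.** In (a), $\ln(n/K)\ge3K\kappa/2$ and $u\ge1/K$. So (10) gives $\kappa\ge K\sigma^2/225$. This also holds when $\kappa>1/(3K)$, because $\sigma\le1/K$.

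In (b), $\ln(n/K)\ge2/(3K)$, so (10) gives $\kappa\ge\sigma/\sqrt{375K}$. If instead $\kappa>1/(4K^2)$, multiplying by the previous bound gives $\kappa^2\ge\sigma^2/(900K)$. Thus $\kappa\ge\sigma/(30\sqrt K)$ in both cases. Taking the infimum over $\alpha$ completes the proof. ∎
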